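# Occasional complete pivots correct partial pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination (GE) with partial pivoting can double the size of the entries at every step. Complete pivoting keeps the growth quasi-polynomial, but searches the whole matrix before every step. We ask how often that search is needed, and show that a complete pivot discounts the growth caused by all the partial pivots before it. If only every $\ell$th pivot is complete, then the worst-case growth factor for $n\times n$ matrices is $\exp((c_\ell+o(1))\log^2(n/\ell))$ as $n/\ell\to\infty$, where $c_\ell=\ell/(4(\ell+1)\log(1+1/\ell))$. For a budget of $t$ full searches scheduled in advance, with $1\ll t\ll n$, even spacing is asymptotically optimal.

## 1. Introduction

Gaussian elimination (GE) is used both to solve linear systems and to build low rank approximations. Starting from a real matrix $A^{(0)}=A$, step $s$ selects a nonzero pivot $A^{(s-1)}_{ij}$ and forms
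$$A^{(s)}=A^{(s-1)}-A^{(s-1)}_{:,j}A^{(s-1)}_{i,:}\big/A^{(s-1)}_{ij}.$$
Partial pivoting takes an entry of largest magnitude in one column, while complete pivoting takes one of largest magnitude in the whole matrix.

Townsend [9] showed that complete pivoting corrects its own mistakes: a pivot that misses the maximum by a given factor has a fading influence on later growth. He also showed that mistakes accumulate under partial pivoting. This contrast suggests a question. *Can complete pivoting correct partial pivoting, and how few complete pivots are enough?* The bound in [9] gives no answer, because a partial pivot may be arbitrarily small compared with the largest entry.

There is also a computational reason to ask. A blocked LU factorization with panel width $\ell$ forms the whole residual only once every $\ell$ steps, and these are the natural moments for a full search. Other safeguards for partial pivoting include monitoring the growth in order to switch to complete pivoting [2], and rook pivoting, whose search has a data-dependent length [4]. One can also mix LU and QR steps [3]. We know of no earlier subexponential bound for a fixed interleaving of partial and complete pivots, even when the two alternate.

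We prove three results: (1) an explicit growth bound for every interleaving, which has Wilkinson's bounds for partial and complete pivoting as its extreme cases (Theorem 3); (2) the sharp leading asymptotics when every $\ell$th pivot is complete (Theorems 4 and 10); and (3) the best use of a budget of full searches (Theorem 8). Arithmetic is exact and logarithms are natural throughout.

## 2. Growth factors and search schedules

As in [9], the intermediate growth factor is $\rho_k(A)=\|A^{(k)}\|_{\max}/\|A\|_{\max}$, where $\|\cdot\|_{\max}$ is the largest magnitude of an entry.

**Definition 1 (Schedule).** A *schedule* is a set $S$ of positive integers. Step $s$ is *complete* if $s\in S$ and *partial* otherwise. Its *quality* $0<\beta_s\le1$ is the magnitude of the pivot divided by the largest magnitude in $A^{(s-1)}$ (complete step) or in the pivot column (partial step). We write $g(n,S)$ for the supremum of $\rho_k(A)$ over nonzero real $n\times n$ matrices, $0\le k<n$, and runs of GE in which every $\beta_s=1$.

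The column used by a partial step is arbitrary. Our lower bounds also hold when it must be the first remaining column.

Define
$$w(\nu)=\Big(1+\frac1\nu\Big)^{1/2}(\nu+1)^{1/(2\nu)},\qquad W(t)=\prod_{\nu=1}^{t-1}w(\nu).$$
Then $1<w(\nu)\le w(1)=2$, $\log W(t)=\frac14\log^2t+O(\log t)$, and
$$w(\nu)^{2\nu}=\frac{(\nu+1)^{\nu+1}}{\nu^\nu},\qquad \prod_{\nu=1}^{r-1}w(\nu)^\nu=r^{r/2}.\tag{2.1}$$

For partial pivoting it is classical that $g(n,\emptyset)=2^{n-1}$. For complete pivoting, Wilkinson [10] proved that $g(n,\mathbb N)\le W(n)$. Bisain, Edelman and Urschel [1] lowered the coefficient of $\log^2n$ from $1/4$ to about $0.2079$, and Shah and Urschel [8] gave a lower bound with coefficient $1/(16\log2)\approx0.0902$. Our formula covers this case, with $c_1\approx0.1803$, but our subject is the schedules between $\emptyset$ and $\mathbb N$.

## 3. Gaussian elimination with occasional full searches

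Suppose that $k$ steps have been performed. For $0\le s\le k$, let
$$\nu_s=1+|S\cap\{s+1,\dots,k\}|.$$
We will show that step $s$ costs a factor of $w(\nu_s)$, instead of $2$.

Assume that $A^{(k)}\ne0$, and regard a largest entry of $A^{(k)}$ as the pivot of an extra complete step. Number the complete steps backwards as $k+1=\tau_1>\tau_2>\dots>\tau_t$, where $t=\nu_0$. Let $j_r$ be the pivot column at step $\tau_r$, and put
$$M_r=\|A^{(\tau_r-1)}\|_{\max},\qquad q_r=\log M_r.$$

Wilkinson's argument bounds the product of all the pivots. This is of no use here, since the partial pivots may be tiny. We instead follow only the matrix $X_s$ formed by columns $j_{\nu_s},\dots,j_1$ of $A^{(s)}$, and keep its rows inside an ellipsoid. We say that a positive definite $G$ *encloses* $X$ if every row $x^T$ satisfies $x^TG^{-1}x\le1$, or equivalently $xx^T\preceq G$.

**Lemma 2.** *If $G$ encloses $X_s$ and $r=\nu_s$, then*
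$$M_1\cdots M_r\le\det(G/r)^{1/2}\prod_{u=s+1}^k\frac{w(\nu_u)^{\nu_u}}{\beta_u}.$$

*Proof.* We update $G$ at each step $u>s$. Let $a^T$ be the pivot row of $X_{u-1}$.

Suppose that step $u$ is partial, and write $\nu=\nu_u$. A row $x$ becomes $x'=x-\lambda a$ with $|\lambda|\le1/\beta_u$, so
$$x'x'^T\preceq(1+1/\nu)xx^T+(1+\nu)\lambda^2aa^T\preceq G':=(1+1/\nu)\big(G+\nu\beta_u^{-2}aa^T\big).$$
Since $a^TG^{-1}a\le1$, we have
$$\det G'\le(1+1/\nu)^\nu(1+\nu\beta_u^{-2})\det G\le\beta_u^{-2}w(\nu)^{2\nu}\det G.$$

Suppose that $u=\tau_i$ is complete. Write $a^T=(\pi,b^T)$, where $|\pi|=\beta_uM_i$. A row $x$ becomes $Px$, where $P=(-b/\pi,\ I)$, so $G'=PGP^T$ encloses $X_u$. Let $T$ be $P$ with the row $e_1^T$ placed on top. Then $\det T=1$, $T^{-1}e_1=a/\pi$, and $G'$ is the trailing block of $TGT^T$. By the cofactor formula,
$$\det G'=\det G\cdot\big((TGT^T)^{-1}\big)_{11}=\det G\cdot\frac{a^TG^{-1}a}{\pi^2}\le\frac{\det G}{\beta_u^2M_i^2}.$$

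After step $k$ the enclosing matrix is a scalar that is at least $M_1^2$. We multiply these inequalities together. The complete steps have $\nu_u=r-1,\dots,1$, so by (2.1) their factors $w(\nu_u)^{\nu_u}$ in the statement cancel the factor $r^{-r/2}$. ∎

The update for a partial step is the standard outer ellipsoid for a sum of two sets, familiar from state estimation [7].

**Theorem 3.** *For a nonzero matrix of any size, any schedule, and any pivot qualities,*
$$\rho_k(A)\le\prod_{s=1}^kw(\nu_s)\,\beta_s^{-1/\nu_s}.$$

*Proof.* We may assume that $A^{(k)}\ne0$. Put $q_{t+1}=\log\|A\|_{\max}$ and
$$a_r=\sum_{1\le u\le k,\ \nu_u=r}\log\frac{w(r)^r}{\beta_u},\qquad F(r)=\frac1r\sum_{i=1}^r(q_i-a_i).$$
The matrix $\nu_s\|A^{(s)}\|_{\max}^2I$ encloses $X_s$. Apply Lemma 2 with $s=\tau_{r+1}-1$ if $r<t$, and with $s=0$ if $r=t$. In both cases we obtain $F(r)\le q_{r+1}$. Hence, for $r<t$,
$$(r+1)F(r+1)=rF(r)+q_{r+1}-a_{r+1}\ge(r+1)F(r)-a_{r+1}.$$
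Dividing by $r+1$ and summing gives
$$q_1-a_1=F(1)\le F(t)+\sum_{r=2}^t\frac{a_r}r\le q_{t+1}+\sum_{r=2}^t\frac{a_r}{r}.$$
Thus $\log\rho_k(A)=q_1-q_{t+1}\le\sum_{r=1}^ta_r/r$, as claimed. ∎

Without mistakes, the bound is $2^k$ when no step is complete and $W(k+1)$ when all are. It also extends the correcting phenomenon of [9]. A mistake at either type of step fades according to the number of *complete* steps that follow it.

**Example 1.** Let $S=\ell\mathbb N=\{\ell,2\ell,\dots\}$, so that the full searches cost $O(n^3/\ell)$ comparisons. Among steps $1,\dots,k$, each value of $\nu_s$ occurs at most $\ell$ times, and the value $\nu_0\le\lceil n/\ell\rceil$ occurs at most $\ell-1$ times. Therefore,
$$g(n,\ell\mathbb N)\le2^{\ell-1}\,W(\lceil n/\ell\rceil)^\ell.\tag{3.1}$$
Every choice $\ell=o(n)$ rules out exponential growth. With $\ell=\lceil\log n\rceil$, the search cost is $o(n^3)$ and the growth is at most $\exp(O(\log^3n))$.

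**Example 2.** Occasional searches also give convergence in iterative mode. Take $S=\ell\mathbb N$, $k=\ell t-1$, and no mistakes. If $A^{(k)}\neq0$, then the columns of $X_0$ are independent and $X_0^TX_0$ encloses $X_0$. Lemma 2, (2.1), and the inequality $(t+1)^{1+1/t}\le4t$ give
$$\min_{1\le r\le t}\|A^{(\ell r-1)}\|_{\max}\le(4t)^{(\ell-1)/2}\big(\sigma_1(A)\cdots\sigma_t(A)\big)^{1/t},$$
where $\sigma_i$ is the $i$th singular value. The case $\ell=1$ is due to Gilles [5, Thm. 2.2]. For any fixed $\ell$, geometric decay of the singular values gives geometric convergence of the best residual, however badly the columns for the partial steps are chosen.

## 4. A sharper bound for evenly spaced searches

For fixed $\ell$, the coefficient $\ell/4$ from (3.1) can be lowered to
$$c_\ell=\frac{\ell}{4(\ell+1)\log(1+1/\ell)}.$$
We use the fact that nearby residuals differ by a matrix of low rank. Bisain, Edelman and Urschel [1] introduced this idea for complete pivoting.

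**Theorem 4.** *For fixed $\ell$, we have $\log g(n,\ell\mathbb N)\le(c_\ell+o(1))\log^2n$.*

*Proof.* Fix $0<\gamma<1/\ell$. Implied constants may depend on $\ell$ and $\gamma$. Take a run without mistakes, and delete every row and column that contains none of the $k+1$ pivots. This does not change the $M_r$.

Now $C_r=A^{(\tau_r-1)}$ has at most $\ell r$ nonzero rows and columns, so $\|C_r\|_F\le\ell rM_r$. For $s\ge r$, the rank of $C_r-C_s$ is at most $\ell(s-r)$. By Weyl's inequality,
$$\sigma_{i+\ell(s-r)}(C_r)\le\sigma_i(C_s)\le\ell sM_s/\sqrt i.\tag{4.1}$$
Lemma 2 with $G=X_{\tau_r-1}^TX_{\tau_r-1}$, together with (2.1), gives
$$\sum_{i=1}^rq_i\le\frac{\ell-1}2\,r\log r+\sum_{i=1}^r\log\sigma_i(C_r).\tag{4.2}$$

Let $\mu(r)=\frac1r\sum_{i\le r}q_i$. For $r<t$, apply (4.2) at $r+1$ and use $\sigma_1(C_{r+1})\le\ell(r+1)M_{r+1}$ to cancel $q_{r+1}$. We find that
$$\mu(r)\le\frac{\ell-1}2\log r+\int_0^1\log\sigma_{1+\lceil rx\rceil}(C_{r+1})\,dx+O(1).$$
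Let $d$ be an integer with $1\le d\le\max(1,\gamma r)$ and $r+d\le t$. For $0<x\le1$, set $s=r+\lceil dx\rceil\le2r$. Since $s-r-1\le\gamma rx$, we have
$$1+\lceil rx\rceil-\ell(s-r-1)\ge(1-\ell\gamma)rx.$$
By (4.1), the integrand is at most $q_s+\frac12\log(r/x)+O(1)$. Hence,
$$\mu(r)\le\frac1d\sum_{s=r+1}^{r+d}q_s+\frac\ell2\log r+O(1).$$
The sum equals $(r+d)\mu(r+d)-r\mu(r)$, so
$$\mu(r)\le\mu(r+d)+\frac d{r+d}\Big(\frac\ell2\log r+O(1)\Big).$$

Iterate from $r=1$, always taking the largest allowed $d$. Until it reaches $t$, the $h$th iterate is within a constant factor of $(1+\gamma)^h$. Therefore,
$$q_1=\mu(1)\le\mu(t)+\frac{\gamma}{1+\gamma}\cdot\frac{\ell\log^2t}{4\log(1+\gamma)}+O(\log2t).$$
Finally, (4.1) and (4.2) give $\mu(t)\le q_t+O(\log2t)$, while $M_t\le2^{\ell-1}\|A\|_{\max}$ and $t\le n$. Let $n\to\infty$ and then $\gamma\to1/\ell$. ∎

## 5. Full searches do not correct any faster

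We now construct matrices that attain these rates. Like the construction of Shah and Urschel [8] for complete pivoting, ours proceeds by blocks and uses orthogonal matrices found by a probabilistic argument. We work backwards from the last step, alternately making the rows short and spreading their entries evenly.

We first suppress the columns used by partial steps. A *partial move* deletes a row $a^T$ and adds a freely chosen multiple $\lambda a^T$, with $|\lambda|\le1$, to each remaining row. A *complete move* is a GE step on a largest entry, followed by deletion of its row and column. A *word* is a sequence of move types. We write $X\to Y$ if moves of the specified types take $X$ to $Y$.

Either type of move can be made *idle*. Adjoin to $Y\neq0$ a zero row for a partial move, or the $1\times1$ direct summand $\|Y\|_{\max}$ for a complete move. Neither changes the largest magnitude.

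**Lemma 5.** *If $k<n$ and $X\to(1)$ along the word given by the first $k$ steps of $S$, then $g(n,S)\ge1/\|X\|_{\max}$.*

*Proof.* Order the rows by their time of deletion. For each partial move $s$, with multipliers $\lambda_i$, insert a column that is $0$ above row $s$, $\delta$ in row $s$, and $-\delta\lambda_i$ in row $i>s$. Earlier steps leave this column unchanged, and pivoting on its entry $\delta$ is a partial step that performs the move. For small $\delta>0$, neither $\|X\|_{\max}$ nor the maximality of the complete pivots is affected. Order the columns by their time of use, and add a direct summand $\delta I$ to reach size $n$. ∎

Ties play no role. If $A$ is this matrix and $D=\operatorname{diag}(\theta^i)$ with $\theta<1$, then each pivot of $DAD$ is the unique maximizer, and we can let $\theta\to1$.

The next lemma replaces short rows by small entries, using few moves.

**Lemma 6.** *Let $N$ be large, $L=\log N$, and $4L^3\le h\le N$. Suppose that $Y$ has at most $N$ columns and at most $N$ nonzero rows, each of 2-norm at most $1$. For every word of length $h$ there is an $X\to Y$, with at most $h$ more nonzero rows, such that $\|X\|_{\max}\le3L^{3/2}/\sqrt h$.*

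*Proof.* Put
$$\eta=L/h,\qquad\kappa=2L\sqrt\eta\le1,\qquad z_s=(1-\eta)^s,\qquad p_s=z_s+\kappa.$$
Let $Y_0=Z_0=Y$, and read the word backwards. With independent vectors $\xi_s$ of independent random signs, define
$$Y_s=\begin{pmatrix}p_s&\sqrt\eta\,p_s\xi_s^T\\-\sqrt\eta\,Z_{s-1}\xi_s&Y_{s-1}-\eta Z_{s-1}\xi_s\xi_s^T\end{pmatrix},\qquad Z_s=\begin{pmatrix}z_s&0\\0&(1-\eta)Z_{s-1}\end{pmatrix},$$
omitting the first column of both when the move is partial. Adding $\sqrt\eta\,(Z_{s-1}\xi_s)_i/p_s$ times the first row of $Y_s$ to the $i$th row below it recovers $Y_{s-1}$. For a complete move, this is elimination on the corner $p_s$.

The matrix $Z_s$ is deterministic and its rows have norm at most $z_s$. Zero rows of $Y$ stay zero. We claim that, with positive probability, $E_s=Y_s-Z_s$ satisfies $\|E_s\|_{\max}\le\kappa$ for all $s$.

At stage $s$, an existing entry $(i,j)$ of $E$ changes by
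$$-\eta\sum_{j'\ne j}(Z_{s-1})_{ij'}(\xi_s)_{j'}(\xi_s)_j.$$
A corner entry starts at $\kappa$ and never changes, because its row of $Z$ has no other nonzero entry. For any other entry, the accumulated change is a sum of independent signs whose squared coefficients total at most $\eta^2\sum_{s\ge0}z_s^2\le\eta$. By Hoeffding's inequality, its magnitude exceeds $\kappa/2$ with probability at most $2e^{-L^2/2}$. The same holds for each entry of $\sqrt\eta Z_{s-1}\xi_s$, and $\sqrt\eta\,p_s\le\kappa/2$. A union bound over $O(N^3)$ events proves the claim.

On this event $\|Y_s\|_{\max}\le p_s$ and all multipliers have magnitude at most $1$, so every move is valid. Take $X=Y_h$ and note that $z_h\le1/N$. ∎

To shorten the rows, we expand them in a generic basis.

**Lemma 7.** *Let $m$ be large and $L=\log m$. Given at most $m^2$ vectors $y\in[-1,1]^m$ and at most $m^2$ unit vectors $u$, there is an orthogonal $U$ such that, for all $y$, $u$ and $s$,*
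$$|u^TUy|\le L,\qquad\|U^Tu\|_\infty\le L/\sqrt m,\qquad\|\Pi_sy\|_\infty\le L.$$
*Here $\Pi_s$ is the orthogonal projection onto the span of the first $s$ rows of $U$.*

*Proof.* Take $U$ to be Haar distributed. If $\theta$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|v\|_2\le1$, then $\Pr(|v^T\theta|>x)\le2e^{-dx^2/2}$ [6, Ch. 14]. So each instance of the first two bounds fails with probability at most $2e^{-L^2/2}$.

For $y\ne0$, write $\Pi_sy=\alpha y+v$ with $v\perp y$. Then $0\le\alpha\le1$ and $\|v\|_2\le\sqrt m/2$. The law of $v$ is invariant under the orthogonal maps that fix $y$. Hence a given coordinate of $v$ exceeds $L/2$ in magnitude with probability at most $2e^{-L^2/4}$. A union bound over $O(m^4)$ events finishes the proof. ∎

These lemmas settle the case where searches are rare.

**Theorem 8.** *If $t\to\infty$ and $t/n\to0$, then*
$$\min_{|S|\le t}\log g(n,S)=\Big(\frac14+o(1)\Big)\frac nt\log^2t,$$
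*and this is attained by searching every $\lceil n/t\rceil$ steps.*

*Proof.* The upper bound follows from (3.1). For the lower bound, fix $0<\varepsilon<1/2$ and a large constant $m_0=m_0(\varepsilon)$. Let $\psi(\nu)=(\log\nu)/\nu$ for $\nu\ge m_0$, and $\psi(\nu)=0$ otherwise. We first show that, for every $S$ and $k<n$,
$$\log g(n,S)\ge\Big(\frac12-\varepsilon\Big)\sum_{1\le s\le k,\ s\notin S}\psi(\nu_s)-\log\nu_0-2.\tag{5.1}$$

Work backwards from $(1)$, noting that the matrix after move $s$ has $\nu_s$ columns. Use idle moves until there are $m_0$ columns. If this never happens, then (5.1) is trivial. We then proceed in stages.

At the start of a stage, the current matrix $Y$ has $m\ge m_0$ columns and at most $2m$ nonzero rows. Scale it so that $\|Y\|_{\max}=1$, and apply Lemma 7 to its nonzero rows. Take the shortest preceding stretch of the schedule that has $m$ partial steps, and suppose that it has $c$ complete steps. Along this stretch,
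$$LI_c\oplus\begin{pmatrix}LU\\0\end{pmatrix}\to Y.$$
Indeed, the complete moves use $LI_c$. The $s$th partial move adds $(Uy)_s/L$ times row $s$ of $LU$ to the row that is to become $y^T$. That row is then $(\Pi_sy)^T$, so no entry ever exceeds $L$ in magnitude.

The new matrix has $m'=m+c$ columns and $m'$ nonzero rows, each of norm $L$. Complete the stage by applying Lemma 6, after scaling, with $N=m'$ and $h=\lceil m'/\log m'\rceil$. The result has at least $m'$ columns, at most $2m'$ nonzero rows, and entries of magnitude at most $3(\log m')^3/\sqrt{m'}$.

The stage therefore lowers the logarithm of the largest magnitude by at least $(\frac12-\varepsilon)(\log m'+2)$. Its partial steps contribute at most $m\psi(m)+h\psi(m')\le\log m'+2$ to the sum in (5.1). When too few steps remain for a stage, make them idle. They contribute at most $\log\nu_0+2$. Lemma 5 now gives (5.1).

Suppose that $S$ has $t'\le t$ elements below $n$. They cut the partial steps into gaps of lengths $d_0,\dots,d_{t'}$, with total $(1-o(1))n$. A column of ones can be doubled by every partial move, so idle moves and Lemma 5 give $g(n,S)\ge2^{d_i}$. We may therefore assume that every $d_i\le(n/t)\log^2t$.

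When $k$ is the end of gap $j$, the sum in (5.1) is $\Sigma_j=\sum_{i\le j}d_i\psi(j-i+1)$, and
$$\sum_{j=0}^{t'}\Sigma_j=\sum_{i=0}^{t'}d_i\sum_{\nu\le t'-i+1}\psi(\nu).$$
The gaps with $t'-i+1\le t/\log^3t$ have total length at most $n/\log t$. For all other gaps, the inner sum is $(\frac12+o(1))\log^2t$. Hence some $\Sigma_j$ is at least $(\frac12-o(1))(n/t)\log^2t$. Apply (5.1) and let $\varepsilon\to0$. ∎

In this construction the complete moves do nothing to lengthen the rows, which is too wasteful when $\ell$ is fixed. To reach $c_\ell$, we let the partial moves also build up the pivot rows of the complete moves. A *period* is $\ell-1$ partial moves followed by one complete move.

**Lemma 9.** *Fix $\ell$ and let $m$ be large. Suppose that $Y$ has $m$ columns, at most $\ell m$ rows, and $\|Y\|_{\max}\le1$. Then there is an $X\to Y$, along $m/\ell+O(\sqrt m)$ periods, whose rows have 2-norm $O(m^{1/(2\ell+2)}\log^2m)$.*

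*Proof.* Let $b$ be the largest power of two with $b^{\ell+1}\le m$, and put $J=\sqrt b$. By appending fewer than $\ell b$ zero columns, to be discarded at the end, we may assume that $\ell b$ divides $m$. We still have $J^{\ell+1}\le\sqrt m=O(J^{\ell+1})$.

Let $H=JQ$ be the $b\times b$ Sylvester–Hadamard matrix, so that $Q=Q^T=Q^{-1}$. Apply Lemma 7 to the rows of $Y$, taking the vectors $u$ to be the rows of $I_m$ and of $\operatorname{diag}(Q,\dots,Q)$. Set $\omega=2LJ$ and $p=5\ell^2L^2$.

*The matrix.* Split the rows of $U$ into consecutive *groups*, each consisting of $\ell$ blocks $U_1,\dots,U_\ell$ of $b$ rows. Each group receives $b$ *new* columns of its own, in addition to the $m$ *old* ones. It contributes to $X$ the blocks of rows
$$R_1=(pH^{1-\ell}\mid\omega U_1),\qquad R_i=(0\mid\omega U_i)\quad(2\le i\le\ell).$$
These are written as (new | old), and vanish in the new columns of other groups.

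For each row $y^T$ of $Y$ and each group, define
$$v_i=U_iy/\omega,\qquad v_{\ell+1}=0,\qquad\lambda_i=v_i-Hv_{i+1}.$$
By Lemma 7, $\|v_i\|_\infty\le1/(2J)$ and $\|Hv_i\|_\infty\le1/2$, so $\|\lambda_i\|_\infty\le1$. The matrix $X$ has one *target row* for each $y$. It vanishes in the old columns and equals $-pv_1^TH^{1-\ell}$ in the new columns of each group. Its norm is at most $pJ^{1-\ell}\sqrt m/\omega=O(pJ)$.

Finally, add a direct summand $pI_b$ and $(\ell-1)b$ zero rows. Every row of $X$ has norm $O(JL^2)$, as required.

*The moves of one group.* For $i=1,\dots,\ell-1$, use the rows of block $i$ one at a time in partial moves. Add them to block $i+1$ with the entries of $H$ as multipliers, and to each target row with the multipliers $\lambda_i$. All other multipliers are zero. When its turn comes, block $i$ equals
$$B_i=R_i+HB_{i-1}=\Big(pH^{i-\ell}\ \Big|\ \omega\sum_{j\le i}H^{i-j}U_j\Big),\qquad B_0=0.$$
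By induction, the new part of the target row is then $-pv_i^TH^{i-\ell}$.

For $i=\ell$, these new parts are $pI$ and $-p\lambda_\ell^T$. Eliminating on the diagonal of $pI$ therefore adds $\lambda_\ell^TB_\ell$ to the target row and changes no other surviving row. In total the target row receives $\sum_i\lambda_i^TB_i=\sum_iv_i^TR_i$, whose old part is $y^T\sum_iU_i^TU_i$. Once all groups are finished, the target row is $y^T$.

*The schedule.* Use $m/(\ell b)+1$ batches of $b$ periods. Batch $a$ interleaves the partial moves of group $a$ with the eliminations of group $a-1$. These do not interfere, since different groups have disjoint new columns. The summand $pI_b$ supplies the complete moves of the first batch, and the zero rows supply the partial moves of the last.

It remains to check that no entry ever exceeds $p$ in magnitude, so that the eliminations are complete moves.

*Old columns.* By Lemma 7, the old entries of $B_i$ have magnitude at most
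$$\ell\omega J^{i-1}L/\sqrt m\le2\ell L^2J^{i-\ell-1}.$$
A block has $J^2$ rows. Its multipliers are bounded by $1$ for $i<\ell$, and by $1/(2J)$ for $i=\ell$. So any portion of one block changes an old entry by at most $2\ell L^2$. The old entries of the blocks are therefore always bounded by $4\ell L^2$. In a target row, the finished groups contribute some $\Pi_sy$, and at most two groups are in progress. Its old entries are bounded by $L+4\ell^2L^2\le p$.

*New columns.* A row of block $1$ has new part of norm $pJ^{1-\ell}\le p$. While block $i<\ell$ is being used, the new part of a target row, or of a row in block $i+1$, has the form $p\,x^TH^{i-\ell}$ with $\|x\|_\infty\le1$. For a target row, this is because each coordinate of $x$ is a coordinate of $-v_i$ or of $-Hv_{i+1}$. Such a vector has norm at most $pJ^{1+i-\ell}\le p$. The eliminations only delete entries from the new columns. ∎

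**Theorem 10.** *Uniformly in $\ell\ge1$, as $n/\ell\to\infty$,*
$$\log g(n,\ell\mathbb N)=(1+o(1))\,\frac{\ell\,\log^2(n/\ell)}{4(\ell+1)\log(1+1/\ell)}.$$

*Proof.* By passing to subsequences, we may assume that either $\ell\to\infty$ or $\ell$ is constant. In the first case $c_\ell\sim\ell/4$, and the result follows from (3.1) and Theorem 8 with $t=\lceil n/\ell\rceil$.

For constant $\ell$, Theorem 4 gives the upper bound. For the lower bound, work backwards from $(1)$ through $\lfloor(n-1)/\ell\rfloor$ periods. Between periods, a matrix with $m$ columns has $\ell(m-1)+1$ rows. Use idle periods until $m$ is a large constant.

Then repeat the following stage: apply Lemma 9, followed by Lemma 6 with $N=3\ell m$ and $h=\ell\lceil m/\log m\rceil$, scaling as needed. A stage multiplies the number of columns by $1+1/\ell+O(1/\log m)$. It multiplies the largest magnitude by
$$O\big(m^{-\ell/(2\ell+2)}\log^4m\big).$$
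At stage $i$ we have $\log m\sim i\log(1+1/\ell)$, so there is room for $K\sim\log n/\log(1+1/\ell)$ stages. Make the remaining periods idle. By Lemma 5,
$$\log g(n,\ell\mathbb N)\ge(1-o(1))\,\frac{\ell}{2\ell+2}\cdot\frac{K^2}2\log(1+1/\ell)=(c_\ell-o(1))\log^2n.\qquad∎$$

For example, alternating partial and complete pivots gives worst-case growth $n^{(c_2+o(1))\log n}$, where $c_2=1/(6\log\frac32)\approx0.411$. When $\ell$ grows with $n$, the error term in the abstract is to be read relative to $c_\ell$, as in Theorem 10.

Our examples are built with knowledge of the schedule. We do not know whether $t$ searches made at random times, or at times chosen during the elimination, can beat Theorem 8.
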